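# The Computational Limit of Network Control for Confidential Two-hop Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close an efficient controller can come to secrecy capacity in the model of Sarikaya, Koksal and Ercetin. There, many source-destination pairs hide their messages from non-colluding relays, and a relay overhears its neighbors only while it is idle. We treat two-hop packet networks of maximum degree $\Delta$ under node-exclusive interference. We first find the secrecy capacity region, and give an example in which end-to-end encoding with forwarding falls short of it by a factor of at least $(\Delta-1)/2$. We then show that the scheduling step of their optimal algorithm, which was described as a matching problem, is NP-hard. Our main result applies to all algorithms and codes. For every sufficiently large $\Delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the sum secrecy capacity cannot be approximated in polynomial time within a factor $c\sqrt{\Delta/\log^3\Delta}$, where $c>0$ is absolute. This holds with unit rates and no fading, and it also holds for the best forwarding sum rate. Finally, when the channel states are given as an explicit finite list, we give a polynomial-time scheduler that supports an $\Omega(1/\sqrt\Delta)$ fraction of the entire capacity region. The two bounds match up to a factor $O(\log^{3/2}\Delta)$.

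## I. Introduction

Sarikaya, Koksal and Ercetin [1] add confidentiality from the relays as a constraint in network utility maximization. Each source applies a Wyner code, the relays forward packets, and a queue-based scheduler limits what any one relay learns. They prove that this scheme approaches the optimum of their problem. They also state that its scheduling step reduces to maximum weighted matching and so takes polynomial time [1, Sec. VII-B]. We determine how much can be guaranteed in polynomial time, by this scheme or any other.

One feature of the model drives our results. Nodes are half-duplex, and a node on a scheduled link overhears nothing. A scheduler can therefore protect a transmission by keeping nearby eavesdroppers busy.

As an example, let a source $s$ have links of $n$ packets per block to a trusted relay $i$ and to untrusted relays $k_1,\dots,k_n$. Only $i$ reaches the destination, at one packet per block. The only other neighbor of the $k_j$ is one shared node $t$, the destination of another pair. While $s$ transmits to $i$, at most one $k_j$ can be busy. If $i$ merely forwards packets, some $k_j$ misses at most a $1/n$ fraction of them, so the confidential rate is at most $1/n$. Now consider the following scheme.

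**(1)** The source writes an $n$-packet message as the xor of $n$ uniformly random shares.

**(2)** In block $j\le n$, it sends share $j$ to $i$, while $k_j$ is scheduled to transmit to $t$.

**(3)** Relay $i$ adds the shares and delivers the message in $n$ further blocks.

Each $k_j$ misses one share, so the scheme has perfect secrecy at rate $1/2$. The maximum degree is $\Delta=n+1$, and forwarding loses a factor of at least $(\Delta-1)/2$.

With many sources, the scheduler must decide which eavesdroppers to occupy during which transmissions. We study this problem in two-hop networks, a class that includes all the networks simulated in [1]. Our results are as follows.

**(a)** We give the secrecy capacity region, allowing arbitrary randomized coding at all nodes (Theorem 1).

**(b)** The scheduling step of [1] is NP-hard when the number of pairs is part of the input (Theorem 2).

**(c)** For large $\Delta$, it is NP-hard under randomized reductions to distinguish networks in which the scheme of [1] attains sum rate $\gamma$ from networks in which no code exceeds $O(\gamma\sqrt{\log^3\Delta/\Delta})$ (Theorem 3).

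**(d)** For explicitly listed channel states, a linear program and a local rounding rule support an $\Omega(1/\sqrt\Delta)$ fraction of every achievable rate vector (Theorem 4).

**Attacker model:** As in [1], an untrusted relay follows the protocol, records what it receives or overhears, and does not collude with other relays.

## II. Related Work

Information-theoretic secrecy over networks builds on the wiretap channel [2], [3] and on secure network coding [4]. Perron, Diggavi and Telatar [5] give achievable secrecy rates for wireless relay networks. Che et al. [6] describe secure routing against adversarial nodes by a linear program. Agarwal, Cardone and Fragouli [7] find secure capacity regions for classes of single-source two-layer wireline networks. Our Theorem 1 uses standard tools: a cut argument, coset coding [3] and the polynomial method of [8]. Its purpose is to isolate the scheduling problem.

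The closest hardness result for secrecy is that of Cui, Ho and Kliewer [9]. They show that computing the exact secrecy capacity of a wireline network is NP-hard when the adversary chooses many links from a restricted set. Chan and Grant [10] reduce general network coding problems to secure multicast. Our adversary is a single node, and we obtain an approximation threshold. We know of no earlier inapproximability result or approximation guarantee for secrecy capacity in the model of [1].

Without secrecy, node-exclusive scheduling takes polynomial time [11]. Hardness was known for more complex interference constraints [12], [13]. Here the feasible schedules remain matchings, and the hardness comes from confidentiality.

Our scheduling objective is quadratic in the matching, as in the maximum quadratic assignment problem. For that problem, Makarychev, Manokaran and Sviridenko [14] give a reduction from Label Cover and an LP-based $O(\sqrt n)$-approximation. Theorems 2 and 4 are in the same spirit. Theorem 3 follows the long-code method [15], and uses theorems of Bhangale and Khot [16] and of Dinur, Mossel and Regev [17]. It bounds degrees by random sampling, as in [18], [19]. The new difficulty is that every source heard by an eavesdropper can itself keep that eavesdropper busy.

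## III. System Model

A *two-hop network* has a set $S$ of sources, a set $I$ of relays, and a separate destination $d_s$ for each $s\in S$. Every link in the link set $L$ goes from a source to a relay or from a relay to a destination. At most $\Delta$ links meet any node. The relays in $E\subseteq I$ are untrusted.

The channel state $\theta$ is i.i.d. over blocks and takes finitely many values. In state $\theta$, link $e$ can carry an integer number $R_e(\theta)$ of packets, each of $N_1$ bits. We set $R_e=0$ for absent links. An algorithm receives the states, their rational probabilities and the rates as an explicit list.

Interference is node-exclusive, so the links scheduled in a block form a matching $M$. The scheduler may use current and past states and public randomness, but not the contents of messages or packets. States and schedules are known to all nodes. A node is *busy* if $M$ covers it, and *idle* otherwise.

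A scheduled link $(s,i)$ delivers its packets to $i$. An idle relay $k\in E$ overhears the first $\min(R_{si},R_{sk})$ of them, which is the leakage bound of [1, Sec. III]. Busy relays overhear nothing. As in [1], overhearing counts only as leakage, and useful data travels only on scheduled links. Subject to this, every node may use private randomness and arbitrary causal coding.

**Definition 1.** A vector $r\ge0$ is *achievable* if, for every $\varepsilon>0$, there are $N$, $N_1$ and a code over $N$ blocks with the following properties. The messages $W_s$ are independent and uniform, with at least $NN_1(r_s-\varepsilon)$ bits. Each $d_s$ decodes $W_s$ with error probability at most $\varepsilon$. For all $s\in S$ and $k\in E$,
$$I(W_s;Y_k)\le\varepsilon NN_1,$$
where $Y_k$ is the entire view of $k$. The set of achievable vectors is the *secrecy capacity region* $\Lambda$, and $C_\Sigma=\max_{r\in\Lambda}\sum_s r_s$.

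## IV. Confidential Rates of Two-hop Networks

A *stationary policy* assigns a distribution on matchings to each state. For such a policy, let
$$x_e(\theta)=\mathbb P(e\in M\mid\theta),\qquad p_{ek}(\theta)=\mathbb P(e\in M,\ k\text{ busy}\mid\theta).$$
The mean rate of link $e$ is $c_e=\mathbb E[R_ex_e]$. For $e=(s,i)$ and $k\in E\setminus\{i\}$, the mean rate hidden from $k$ is
$$c_e^k=\mathbb E\left[(R_e-R_{sk})^+x_e+\min(R_e,R_{sk})\,p_{ek}\right].\tag{1}$$
We put $c_e^i=0$. To cover the case of no eavesdropper, we also put $c_e^\varnothing=c_e$.

**Theorem 1.** *In a two-hop network, a vector $r\ge0$ is achievable if and only if some stationary policy satisfies*
$$r_s\le\min_{k\in E\cup\{\varnothing\}}\ \sum_{i\in I}\min\left(c_{si}^k,\ c_{id_s}\right)\quad\text{for all }s\in S.\tag{2}$$
*For a given policy, these rates are achieved by linear codes with zero leakage.*

The proof is in Appendix A.

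We next restate the problem of [1, Sec. V] for two-hop networks. Source $s$ injects coded packets at rate $\lambda_s$, and a fraction $\alpha_s$ of this rate is confidential. The mean flows satisfy $\lambda_s\le\sum_i\mu_{si}$ and $\mu_{si}\le\mu_{id_s}$. The rate $f_k^s$ at which $k\in E$ receives or overhears these packets must be at most $(1-\alpha_s)\lambda_s$. Let $F_\Sigma$ be the largest feasible value of $\sum_s\alpha_s\lambda_s$, with the $\alpha_s$ chosen optimally.

The constraints give
$$\alpha_s\lambda_s\le\sum_i\mu_{si}-f_k^s.$$
The contribution of link $(s,i)$ to the right side is at most $\min(c_{si}^k,c_{id_s})$. Hence these rates satisfy (2), and $F_\Sigma\le C_\Sigma$.

If $E$ is empty, (2) involves only the $x_e$. They range over the bipartite matching polytope, so $\Lambda$ is described by a linear program of polynomial size. All the difficulty comes from the joint probabilities $p_{ek}$.

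## V. Hardness of Network Control with Confidentiality

### A. The Scheduling Step

Given queue lengths $Q$ and virtual queue lengths $Z$, Control Algorithm 1 of [1] chooses a matching, and at most one flow on each of its links, to maximize
$$\sum_s\Big[\sum_{(i,j)\in M}(Q_i^s-Q_j^s)\mu_{ij}^s-\sum_{k\in E}Z_k^sf_k^s\Big].\tag{3}$$
Here $\mu$ and $f$ refer to the current block. (The rule in [1] is displayed with a single flow index. Its optimality proof requires the flow to be chosen link by link, as in (3).) The leakage from one link depends on which other links are scheduled, so (3) is not a sum of fixed link weights.

**Theorem 2.** *Consider two-hop networks with unit rates, no fading, all relays untrusted, and arbitrary degrees. Maximizing (3) is NP-hard. It is also NP-hard to approximate either $C_\Sigma$ or $F_\Sigma$ within any constant factor.*

The proof is in Appendix B. The theorem leaves the utility guarantee of [1] intact, but it rules out a polynomial-time reduction of (3) to matching unless $\mathrm P=\mathrm{NP}$.

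### B. Networks of Bounded Degree

Our main result quantifies the loss.

**Theorem 3.** *There is an absolute constant $K_0$ such that, for every sufficiently large fixed $\Delta$, the following problem is NP-hard under randomized reductions. The input is a number $\gamma>0$ and a two-hop network with maximum degree at most $\Delta$, unit rates, no fading and all relays untrusted. The task is to distinguish two cases:*

- *YES: $F_\Sigma\ge\gamma$, and this is attained with all $\alpha_s=1/2$.*
- *NO: $C_\Sigma\le K_0\,\gamma\sqrt{\log^3\Delta/\Delta}$.*

The proof is in Appendix C. The YES case uses only the xor code of the diamond example in [1], while the NO case excludes all codes. The gap therefore applies to $F_\Sigma$, to $C_\Sigma$, and to every class of codes between them. Up to a factor of two, it also applies to the strictly concave utility $\sum_s\ln(1+r_s)$, since $r/2\le\ln(1+r)\le r$ on $[0,1]$.

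The theorem limits dynamic policies as well. Suppose a controller spends polynomial time per block. We can run it for polynomially many blocks and evaluate (2) on the empirical distribution of its matchings. If the resulting sum rate always exceeded $K_0\sqrt{\log^3\Delta/\Delta}\,F_\Sigma$, we could distinguish the two cases. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a better guarantee requires superpolynomial computation or a superpolynomial transient.

## VI. A Control Algorithm That Nearly Meets the Bound

We relax the matching distribution by the standard linearization of products [20]. Introduce a variable $x_e\ge0$ for each link, and a variable $z_{ef}=z_{fe}\ge0$ for each pair of node-disjoint links. Put $z_{ef}=0$ for all other pairs. For every node $j$ and link $e$, require
$$\sum_{f\ni j}x_f\le1,\qquad\sum_{f\ni j}z_{ef}\le x_e.\tag{4}$$
Take one copy of these variables for each state, and replace $p_{ek}$ in (1) by $\tilde p_{ek}=\sum_{f\ni k}z_{ef}$. Let $\tilde\Lambda$ be the resulting region (2).

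With one auxiliary variable for each inner minimum, $\tilde\Lambda$ is described by a linear program of polynomial size. It contains $\Lambda$, because every policy satisfies (4) with $z_{ef}=\mathbb P(e,f\in M)$.

Call a node *small* if at most $5\sqrt\Delta$ links meet it. Call an ordered pair $(e,f)$ of disjoint links *eligible* if the transmitter of $e$ has a link to a small endpoint of $f$. Let $\beta=1/40$ and $\bar x_e=x_e+1/\Delta$.

**Control Algorithm:** In each block, take the solution $(x,z)$ for the current state and perform the following steps with independent coins.

**(1) First bids:** Each link $e$ places a bid for itself with probability $\beta\bar x_e$.

**(2) Second bids:** If $e$ placed a first bid, then for each eligible pair $(e,f)$ it places a bid for $f$ with probability $\beta z_{ef}/(\sqrt\Delta\,\bar x_e)$.

**(3) Scheduling:** A bid succeeds if its link shares no node with the link of any other bid. The links of the successful bids are scheduled.

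**Theorem 4.** *Let $\kappa=3200\sqrt\Delta$. In a two-hop network, take any $r\in\tilde\Lambda$ and a corresponding solution of the linear program. The Control Algorithm, with the codes of Theorem 1, achieves $r/\kappa$. Hence*
$$\tilde\Lambda/\kappa\subseteq\Lambda\subseteq\tilde\Lambda.$$
*For explicitly listed states, the schedules and a $\kappa$-approximation of any nonnegatively weighted sum capacity can be computed in polynomial time.*

The proof is in Appendix D. We have not optimized the constants.

The square root comes from balancing two ways to occupy an eavesdropper of degree $g$. Random activity of its neighbors occupies it with probability of order $g/\Delta$. Alternatively, it can be occupied on request from one of the sources it hears, which loses a factor of order $g$. The better method loses $O(\min(g,\Delta/g))$. In the hard networks of Theorem 3, the relevant eavesdroppers typically have degree $\sqrt\Delta$ up to logarithmic factors.

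## VII. Conclusion

In two-hop networks with node-exclusive interference, confidentiality turns a polynomial-time scheduling problem into one whose best efficient approximation factor is $\Delta^{1/2+o(1)}$. This assumes explicitly listed channel states and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Forwarding can lose a factor of order $\Delta$ even with an optimal schedule. Coding at the relays, combined with a rounded linear program, reduces the worst-case loss to order $\sqrt\Delta$.

The lower bounds also hold for general multi-hop networks, which include two-hop networks. We have not proved a matching capacity approximation for deeper networks. The remaining factor of $\log^{3/2}\Delta$ is also open.

## Appendix A: Proof of Theorem 1

*Converse.* Take a code as in Definition 1, with $\varepsilon<1/2$. Averaging the conditional law of the matching given the current state over the $N$ blocks defines a stationary policy.

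Fix $s$ and $k$, and let $I_1=\{i:c_{si}^k\le c_{id_s}\}$. We use the following notation:

- $X$ denotes the packets sent by $s$ to $I_1$, and $X_{\rm hid}$ those among them that are hidden from $k$.
- $X'$ denotes the packets sent to $d_s$ by relays outside $I_1$.
- $\Omega$ denotes the messages and private randomness of all nodes other than $s$.
- $\mathcal H$ denotes all states, schedules and public randomness.

The view of $d_s$ is a function of $(X,X',\Omega,\mathcal H)$. Since $s$ has no incoming link, $\Omega$ is independent of $(W_s,X)$ given $\mathcal H$. Let $h$ be the binary entropy function. Fano's inequality gives
$$\begin{aligned}(1-\varepsilon)H(W_s)-h(\varepsilon)&\le I(W_s;X\mid\mathcal H)+H(X'\mid\mathcal H)\\&\le I(W_s;Y_k)+H(X_{\rm hid}\mid\mathcal H)+H(X'\mid\mathcal H)\\&\le NN_1\Big(\varepsilon+\sum_{i\in I_1}c_{si}^k+\sum_{i\notin I_1}c_{id_s}\Big).\end{aligned}$$
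For $k=\varnothing$, the leakage term is zero. The set of stationary policies is compact, so letting $\varepsilon\to0$ yields (2).

*Achievability.* Fix a policy and divide time into frames of $N'$ blocks. For each pair $(\theta,M)$, use only its first $\lfloor(1-\varepsilon)N'\mathbb P(\theta,M)\rfloor$ occurrences in a frame, and send zeros in the others. All these quotas are met with probability tending to one as $N'\to\infty$.

Fix $s$. The quotas provide $n_i$ packet positions on $(s,i)$ and $m_i$ positions on $(i,d_s)$. A fixed set of $n_i^k$ of the former is hidden from $k$. Put
$$a=\min_k\sum_i\min(n_i^k,m_i).$$
Then $a/N'$ tends to $1-\varepsilon$ times the right side of (2).

Regard packets as elements of $\mathbb F_{2^{N_1}}$. Relay $i$ applies an $m_i\times n_i$ matrix $G_i$ to its packets from $s$ and sends the result in the next frame. The destination applies an $a\times\sum_i m_i$ matrix $G$. The overall map is $\Gamma=G\,\mathrm{diag}(G_i)$.

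For any one $k$, the matrices can be chosen to copy $a$ positions hidden from $k$ to the output. The corresponding $a\times a$ minor of $\Gamma$ is therefore a nonzero polynomial in the matrix entries. The product of these polynomials over $k$ is nonzero, so for large $N_1$ one choice of matrices makes all the minors nonzero.

The source sends a uniformly random solution $X$ of $\Gamma X=W_s$. Since $\Gamma$ is onto and $W_s$ is uniform, $X$ is uniform. The columns hidden from $k$ have rank $a$, so $W_s$ remains uniform given all positions visible to $k$. Packets of other sources are independent of $(W_s,X)$. Hence the leakage is zero.

Using many frames makes the cost of the final extra frame negligible. Taking $N'$ large, and then $N_1$ large, completes the proof. ∎

## Appendix B: Proof of Theorem 2

Both reductions use *listener networks*. These have unit rates, all relays untrusted, and the following parts.

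- A set $A$ of sources is partitioned into *groups*. Each group has two relays, called *hubs*. Both hubs have a link from every source of the group and a link to each of their destinations.
- Further relays, called *listeners*, have incoming links only from $A$ and outgoing links only to *sinks*. Let $B(s)$ be the set of listeners linked from $s$.
- Each sink is the destination of a dummy source. That source has one link, to a private relay, which has one link to the sink.

Call $X\subseteq A$ *thin* if it has at most one source in each group. For a matching $M$, let $X(M)$ be the set of sources matched to hubs. It is a disjoint union of two thin sets. Define
$$\Phi(M)=\big|\{(s,k):s\in X(M),\ k\in B(s),\ k\text{ busy}\}\big|.$$

**Lemma 1.** *In a listener network, the following hold.*

*(a) If $X$ is thin and $\bigcup_{s\in X}B(s)$ can be matched into the sinks, then $F_\Sigma\ge|X|/2$, with all $\alpha_s=1/2$.*

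*(b) If $|B(s)|\ge D_0>0$ for all $s\in A$, then $C_\Sigma\le\max_M\Phi(M)/D_0$.*

**Proof:** (a) Keep these listeners matched to sinks in every block. Each $s\in X$ transmits alternately to its two hubs, and the hub that is not receiving forwards to $d_s$. Nothing is overheard, and each hub receives half of the flow. Thus $\lambda_s=1$ and $\alpha_s=1/2$ are feasible.

(b) Apply (2). A dummy source has rate zero, as is seen by taking $k$ to be its private relay. For $s\in A$, only its hubs reach $d_s$. So every $k\in B(s)$ gives
$$r_s\le\mathbb P(s\in X(M),\ k\text{ busy}).$$
Summing over $s$ and $k\in B(s)$ gives $D_0\sum_sr_s\le\mathbb E\,\Phi(M)$. ∎

A *Label Cover* instance is a simple bipartite graph on $U\cup V$, with every vertex of $U$ of the same degree $g$, and a map $\pi_{uv}:[J]\to[J]$ on each edge. A labeling $\sigma$ satisfies the edge if $\pi_{uv}(\sigma(u))=\sigma(v)$. For every $\eta>0$, there is a $J$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges [21], [22].

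Let $A=U\times[J]$, with one group for each $u$, and let $m=\lceil|A|^2/\eta\rceil$. For $v\in V$, $b\in[J]$ and $j\in[m]$, create a listener $(v,b,j)$ linked to a sink $(v,j)$. Link source $(u,a)$ to $(v,\pi_{uv}(a),j)$ for every neighbor $v$ of $u$ and every $j$. Each source has $D_0=gm$ listeners.

If $\sigma$ satisfies all edges, take $X=\{(u,\sigma(u)):u\in U\}$. Its listeners have the form $(v,\sigma(v),j)$ and can be matched to distinct sinks. Hence $F_\Sigma\ge|U|/2$.

In the other case, fix $M$. The two thin parts of $X(M)$ are partial labelings of $U$. For each $j$, the listeners matched to the sinks $(v,j)$ form a partial labeling of $V$. Listeners matched to sinks therefore contribute at most $2m\eta g|U|$ to $\Phi(M)$. At most $|A|$ listeners are matched to sources, and they contribute at most $|A|^2\le\eta m$. Thus
$$C_\Sigma\le\max_M\Phi(M)/D_0\le3\eta|U|.$$
Since $\eta$ is arbitrary, no constant-factor approximation is possible unless $\mathrm P=\mathrm{NP}$.

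For (3), set $Q_s^s=1$ for $s\in A$, set $Z_k^s=1$ for all listeners $k$, and set all other queues to zero. A link contributes $1$ if it carries flow $s$ from $s$ to a hub while all of $B(s)$ is busy. Every other link contributes at most zero. The maximum of (3) is therefore at least $|U|$ in the first case, and at most $\max_M\Phi(M)/D_0\le3\eta|U|$ in the second. ∎

## Appendix C: Proof of Theorem 3

### A. Tools

**Fact 1** (Bhangale and Khot [16]). *For every $\eta>0$, there is a $J$ such that the following problem is NP-hard. The input is a bipartite multigraph on $U\cup V$, regular on the $U$ side, with a permutation $\pi$ of $[J]$ as the constraint on each edge. In the YES case, one labeling satisfies all edges meeting some set $U'\subseteq U$ with $|U'|\ge(1/2-\eta)|U|$. In the NO case, every labeling satisfies at most an $\eta$ fraction of the edges.*

For $f:\mathbb Z_q^J\to[0,1]$, let $\mathrm{Inf}_j^{\le t}(f)$ be the low-degree influence of coordinate $j$ under the uniform measure [17, Def. 2.5]. These numbers are nonnegative and sum to at most $t$. Permuting the coordinates permutes them.

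**Fact 2** ([17, Thm. 3.1]). *Let $T$ be a symmetric Markov matrix on $\mathbb Z_q$ whose eigenvalues, other than the top one, have modulus at most $\rho<1$. For every $\varepsilon>0$, there are $\tau>0$ and $t$, independent of $J$, with the following property. If $f,g:\mathbb Z_q^J\to[0,1]$ satisfy $\min(\mathrm{Inf}_j^{\le t}(f),\mathrm{Inf}_j^{\le t}(g))<\tau$ for all $j$, then*
$$\langle f,T^{\otimes J}g\rangle\le(\mathbb Ef\cdot\mathbb Eg)^{1-\rho}+\varepsilon.$$

In [17], the main term is the probability that two Gaussians, with correlation in $[0,\rho]$, fall in half-lines of measures $\mathbb Ef$ and $\mathbb Eg$. By two-function Gaussian hypercontractivity [23], this is at most $(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\rho)}$, which gives the form above.

We also use the Chernoff bound in the following form. A sum of independent indicators with mean at most $a/6$ is at least $a$ with probability at most $2^{-a}$.

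### B. Construction

Let $\ell$ be the largest integer with $3\cdot4^\ell/\ell\le\Delta$, and put
$$q=2^\ell,\qquad b=\ell^2,\qquad w=\lfloor q/b\rfloor,\qquad\delta=q\ell,\qquad D=w\delta.$$
Then $D\le q^2/\ell$ and $q^2>\Delta\ell/12$. In particular,
$$w=\Omega\Big(\sqrt{\Delta/\log^3\Delta}\Big).\tag{5}$$
All estimates below assume that $\ell$ is large.

We need a Markov chain that mixes quickly but enters state $0$ from only a few states. Split $\mathbb Z_q$ into the classes $\{0\}$, $\{1,\dots,b\}$ and the rest. The chain $T$ chooses its next class according to
$$\begin{pmatrix}0&1&0\\1/b&0&1-1/b\\0&\xi&1-\xi\end{pmatrix},\qquad\xi=\frac{b-1}{q-b-1},$$
and then chooses a uniform state in that class.

The matrix $T$ is symmetric, and its entries are at most $1/2$. Its nonzero eigenvalues are those of the displayed matrix, namely $1$ and the roots of $\lambda^2+\xi\lambda-(1-\xi)/b$. These roots have modulus at most $\xi+1/\ell\le2/\ell$.

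Apply Fact 2 with $\rho=2/\ell$ and $\varepsilon=q^{-6}/2$ to obtain $\tau$ and $t$. Take an instance of Fact 1 with
$$\eta=\min(\varepsilon\tau^2/t^2,\ 1/\delta).$$
A random labeling satisfies a $1/J$ fraction of the edges on average, so we may assume that $J\ge1/\eta\ge\delta$.

Let $A=U\times\mathbb Z_q^J$ and $n=|A|$. The groups are the $n/q$ sets of the form $\{(u,x+a\mathbf1):a\in\mathbb Z_q\}$.

Define a joint law of a source $s=(u,x)$ and a *type* $\omega=(v,y)$ as follows. Choose a uniform edge $(u,v)$, with permutation $\pi$. Choose $y\in\mathbb Z_q^J$ uniformly. Draw each $x_j$ independently from $T(y_{\pi(j)},\cdot)$. Then $s$ is uniform on $A$, and
$$\mathbb P(s\mid\omega)\le2^{-J}\le1/\delta.$$

The listener network is built in three steps.

**(1)** Create $nw$ listeners with independent types $\omega_k$. Given the types, include each link $(s,k)$ independently with probability $\delta\,\mathbb P(s\mid\omega_k)$.

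**(2)** Divide the listeners, in order of creation, into *batches* of $q$. Give each batch $6b$ sinks, linked from all its listeners. There are at most $6n$ sinks in total.

**(3)** Delete every source $s$, with its destination, if $|B(s)|\notin[D/2,2D]$ or if some listener in $B(s)$ received more than $7\delta$ links in step (1).

After step (3), sources have degree at most $2D+2$ and listeners at most $7\delta+6b$. All other nodes have degree at most $2q$. Each of these bounds is at most $3q^2/\ell\le\Delta$. For fixed $\Delta$, the construction takes randomized polynomial time. Set $\gamma=n/(8q)$.

### C. The YES Case

Let $\sigma$ and $U'$ be the labeling and the set given by Fact 1. The set
$$X_0=\{(u,x):u\in U',\ x_{\sigma(u)}=0\}$$
is thin, and $|X_0|\ge n/(3q)$.

Call a listener of type $(v,y)$ *marked* if $y_{\sigma(v)}\in\{1,\dots,b\}$. Listeners are marked independently with probability $b/q$. Every listener linked from $X_0$ is marked. Indeed, $\pi(\sigma(u))=\sigma(v)$ on all edges meeting $U'$, and $T$ enters $0$ only from $\{1,\dots,b\}$.

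Call $s\in X_0$ *lost* if it is deleted, or if one of its listeners lies in a batch with more than $6b$ marked listeners. The number $|B(s)|$ is binomial with mean $D$. By Chebyshev's inequality, it lies outside $[D/2,2D]$ with probability at most $4/D$.

Now fix a listener $k$, and condition on its type and on the presence of $(s,k)$. The other incoming links of $k$ are independent, with total mean at most $\delta$. The marks of the other listeners in its batch are independent, with total mean at most $b$. Applying the Chernoff bound to both counts and summing over $k$ gives
$$\mathbb P(s\text{ lost})\le4/D+D\left(2^{-6\delta}+2^{-6b}\right)\le1/40.$$

By Markov's inequality, with probability at least $9/10$, at most a quarter of $X_0$ is lost. The remaining set has at least $n/(4q)$ sources, and each batch contains at most $6b$ of its listeners. These listeners can be matched into the sinks. Lemma 1(a) gives $F_\Sigma\ge\gamma$.

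### D. The NO Case

Let $K=2^{13}$. For a thin set $X\subseteq A$, let $\varphi_X(\omega)=\mathbb P(s\in X\mid\omega)$.

**Lemma 2.** *In the NO case, every thin set $X$ satisfies $\mathbb P(\varphi_X(\omega)>K/q)\le q^{-5}$.*

**Proof:** Let $\mathcal O$ be the set of types with $\varphi_X>K/q$, and suppose that its probability is $\nu>q^{-5}$. Define
$$f_u(x)=\mathbf1[(u,x)\in X],\qquad g_v(y)=\mathbf1[(v,y)\in\mathcal O].$$
Since $X$ is thin, $\mathbb Ef_u\le1/q$. The average of $\mathbb Eg_v$ over a uniform edge is $\nu$.

Call an edge *influential* if some $j$ has both $\mathrm{Inf}_j^{\le t}(f_u)\ge\tau$ and $\mathrm{Inf}_{\pi(j)}^{\le t}(g_v)\ge\tau$. Each function has at most $t/\tau$ coordinates of influence at least $\tau$. Label each vertex with a uniformly random such coordinate, if it has one. This satisfies each influential edge with probability at least $\tau^2/t^2$. So the fraction of influential edges is at most $\eta t^2/\tau^2\le\varepsilon$.

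On every other edge, apply Fact 2 to $f_u$ and to $g_v$ with its coordinates permuted by $\pi$. Averaging over edges and using concavity gives
$$\frac{K\nu}q\le\mathbb P(s\in X,\ \omega\in\mathcal O)\le\Big(\frac\nu q\Big)^{1-2/\ell}+2\varepsilon.$$
We have $\nu/q>q^{-6}=2\varepsilon$ and $q^{12/\ell}=2^{12}$. The right side is therefore at most $(2^{12}+1)\nu/q$, a contradiction. ∎

Call a listener *crowded* by $X$ if it receives at least $6K\ell$ links from $X$ in step (1). Given a type with $\varphi_X\le K/q$, the mean number of such links is at most $\delta K/q=K\ell$. By Lemma 2 and the Chernoff bound, each listener is crowded with probability at most
$$q^{-5}+2^{-6K\ell}\le2q^{-5},$$
independently of the other listeners.

There are $(q+1)^{n/q}$ thin sets. The probability that one of them crowds at least $n/q$ listeners is at most
$$(q+1)^{n/q}\binom{nw}{n/q}(2q^{-5})^{n/q}\le\big(2e(q+1)q^{-3}\big)^{n/q}\le\frac1{10}.$$

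Assume that this does not happen, and fix any matching $M$ in the final network. Every busy listener is matched to a source in $A$ or to a sink, so at most $7n$ listeners are busy.

Consider one thin part of $X(M)$. The busy listeners that it does not crowd contribute at most $7n\cdot6K\ell$ to $\Phi(M)$. After step (3), every listener has at most $7\delta$ incoming links, so the crowded listeners contribute at most $(n/q)\,7\delta=7n\ell$. Adding the two parts gives $\Phi(M)\le98Kn\ell$.

Lemma 1(b), with $D_0=D/2$, now yields
$$C_\Sigma\le\frac{196Kn\ell}{D}=\frac{1568K\,\gamma}{w}.$$
Together with (5), this proves the theorem. ∎

## Appendix D: Proof of Theorem 4

**Lemma 3.** *Let $(x,z)$ satisfy (4). For every link $e=(s,i)$ and every $k\ne i$ with $(s,k)\in L$, the matching produced by the Control Algorithm satisfies*
$$\mathbb P(e\in M,\ k\text{ busy})\ge\tilde p_{ek}/\kappa.$$
*Moreover, $\mathbb P(e\in M)\ge x_e/\kappa$ for every link $e$.*

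**Proof:** Condition on one of the following events:

- (i) $e$ places a first bid;
- (ii) two disjoint links $e$ and $f$ place first bids;
- (iii) $e$ places a first bid and a second bid for $f$.

We claim that, in each case, all the specified bids succeed with probability at least $1/2$. Fix a node $j$. We bound the conditional expected number of other bids for links that meet $j$.

First bids contribute at most $\beta\sum_{f'\ni j}\bar x_{f'}\le2\beta$.

At most two links are conditioned to place a first bid. By (4), the second bids of each of them contribute at most $\beta/\sqrt\Delta\le\beta$.

For the remaining second bids, fix $f'\ni j$. If $(e',f')$ is eligible, the transmitter of $e'$ is a neighbor of a small endpoint of $f'$. There are at most $10\sqrt\Delta$ such transmitters. By (4) and the symmetry of $z$, the links at any one of them satisfy $\sum_{e'}z_{e'f'}\le x_{f'}$. These bids therefore contribute at most
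$$\frac{\beta^2}{\sqrt\Delta}\cdot10\sqrt\Delta\sum_{f'\ni j}x_{f'}\le10\beta^2\le\beta.$$

The total at $j$ is at most $5\beta$. The specified bids involve at most four nodes, so a conflict has probability at most $20\beta=1/2$. This proves the claim.

Case (i) gives $\mathbb P(e\in M)\ge\beta x_e/2\ge x_e/\kappa$.

For the joint probability, note that the events $\{e,f\in M\}$ are disjoint for different links $f\ni k$. If $k$ is small, every $f\ni k$ disjoint from $e$ forms an eligible pair with $e$. Case (iii) then gives
$$\mathbb P(e\in M,\ k\text{ busy})\ge\sum_{f\ni k}\frac{\beta^2z_{ef}}{2\sqrt\Delta}=\frac{\tilde p_{ek}}\kappa.$$

If $k$ is not small, at least $\sqrt\Delta$ links at $k$ are disjoint from $e$, since only $(s,k)$ meets $e$. Each of them has $\bar x_f\ge1/\Delta$. Case (ii) and (4) give
$$\mathbb P(e\in M,\ k\text{ busy})\ge\sqrt\Delta\cdot\frac{\beta^2x_e}{2\Delta}=\frac{x_e}\kappa\ge\frac{\tilde p_{ek}}\kappa.\qquad∎$$

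The coefficients in (1) are nonnegative, and $p_{ek}$ has a nonzero coefficient only when $(s,k)\in L$. Apply Lemma 3 in every state. Each $c_e$ and $c_e^k$ of the resulting stationary policy is then at least $1/\kappa$ times its value in the linear program.

The right side of (2) is monotone and homogeneous in these quantities. Theorem 1 therefore shows that $r/\kappa$ is achievable. The linear program has polynomial size, and each block requires $O(|L|^2)$ coin tosses, which gives the stated running time. ∎
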